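# Optimal Gradient Complexity of Strongly Convex-Concave Saddle Point Problems with Hölder Continuous Partial Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex-concave saddle point problems in which $\nabla_y f$ is Lipschitz in $y$, while the other three dependences of the partial gradients are only Hölder with exponent $\nu\in[0,1)$. The best valid estimate we know for this class is of order $\varepsilon^{-(1-\nu)/(1+\nu)}$. We give a method that needs $O(\varepsilon^{-(1-\nu)/(1+3\nu)})$ gradients in total or, with other parameters, $O(\varepsilon^{-(1-\nu)/(3+\nu)})$ gradients in $y$. For small $\varepsilon$, both estimates are matched by lower bounds for randomized methods, including the dependence on the condition numbers and with no logarithmic gap. The constants depend on the shape of the feasible sets, and we show that this is unavoidable.

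## Introduction

Saddle point problems arise in constrained optimization, game theory and robust learning, often with objectives whose gradients are not Lipschitz. We consider the $(\mu_x,\mu_y)$-strongly convex-concave problem

$$\min_{x\in Q_x}\max_{y\in Q_y} f(x,y).\tag{1}$$

A feasible pair is an $\varepsilon$-solution if

$$\operatorname{gap}(\tilde x,\tilde y):=\max_{y\in Q_y}f(\tilde x,y)-\min_{x\in Q_x}f(x,\tilde y)\le\varepsilon .$$

Titov, Stonyakin, Alkousa and Gasnikov [1] studied (1) under the Hölder conditions (2)–(5) below. They showed that the gradient of $g(x)=\max_y f(x,y)$ has Hölder exponent $\nu/(2-\nu)$; see also [2]. Applying the Fast Gradient Method to $g$, they stated the estimate $\tilde O(\varepsilon^{-(1-\nu)/2})$. This estimate needs a correction (Sect. 3). Their argument supports the exponent $(1-\nu)/(1+\nu)$, which is also that of the restarted Universal Mirror Prox [3].

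Later sharp results require a smooth coupling. The Lipschitz case was treated in [4, 5] and settled for general block constants by Podlipnova et al. [6]. Nguyen and Gasnikov [7] obtained accelerated Hölder rates for bilinear coupling. In both [6] and [7], Hölder gradients are allowed only in separable terms that have their own oracles, so these results do not cover the class of [1].

We determine the complexity of that class. Put

$$\kappa_x(\varepsilon)=\frac{L_{xx}}{\mu_x^{(1+\nu)/2}\varepsilon^{(1-\nu)/2}},\qquad \kappa_y=\frac{L_{yy}}{\mu_y},$$

$$T_x(\varepsilon)=\big(\kappa_x(\varepsilon)\,\kappa_y^{\nu}\big)^{\frac{2}{1+3\nu}},\qquad T_y(\varepsilon)=\big(\kappa_x(\varepsilon)\,\kappa_y\big)^{\frac{2}{3+\nu}},$$

and let $N_x,N_y$ be the numbers of evaluations of $\nabla_xf$ and $\nabla_yf$. The improvement comes from regularity already implied by the assumptions: $\nabla_yf$ is Hölder in $x$ with exponent $(1+\nu)/2$, although only the exponent $\nu$ is assumed.

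Sect. 1 presents the method, Sect. 2 the lower bounds, and Sect. 3 the comparison with earlier estimates. For small $\varepsilon$, our results are as follows.

- An $\varepsilon$-solution can be found with $N_x+N_y=O(T_x)$, or with $N_y=O(T_y)$. One parameter interpolates between these regimes. The constants depend only on $\nu$ and on the ratio of diameter to inradius of the sets (Theorem 1).
- On balls of high dimension, every randomized method needs $N_x=\Omega(T_x)$ and $N_y=\Omega(T_y)$ (Theorem 2). This gives the optimal orders of $N_x$, of $N_y$ and of their sum.
- For $\nu=0$, one run is optimal for both counts, with $N_x=O(\varepsilon^{-1})$ and $N_y=O(\varepsilon^{-1/3})$.
- No estimate of $N_x+N_y$ that is uniform over all shapes of the sets can improve the exponent $(1-\nu)/(1+\nu)$ (Theorem 3).

## 1. Accelerated Method for Saddle Point Problems with Hölder Continuous Partial Gradients

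All norms are Euclidean, $P_Q$ is the projection onto $Q$, and $p=1+\nu\in[1,2)$. The sets $Q_x,Q_y$ are convex and compact, with positive diameters at most $D$ and $R$. The continuous function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. As in [1], we assume on $Q_x\times Q_y$ that

$$\|\nabla_xf(x,y)-\nabla_xf(x',y)\|\le L_{xx}\|x-x'\|^\nu,\tag{2}$$
$$\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le L_{xy}\|y-y'\|^\nu,\tag{3}$$
$$\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le L_{xy}\|x-x'\|^\nu,\tag{4}$$
$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\le L_{yy}\|y-y'\|.\tag{5}$$

For $\nu=0$, $\nabla_xf$ may be a selection of subgradients. We write $y^*(x)=\arg\max_y f(x,y)$ and $g(x)=f(x,y^*(x))$.

Choose $\omega\ge2$ such that $Q_x$ and $Q_y$ contain balls of radii $D/\omega$ and $R/\omega$. Such an $\omega$ always exists after passing to the affine hulls of the sets. For balls of diameters $D$ and $R$ we have $\omega=2$.

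The first lemma is a dimension-free estimate in the spirit of the classical theorems of Bernstein and Nikol'skii on mixed derivatives (see [8]).

**Lemma 1.** *Let $c_\nu=12/(1-2^{-(1-\nu)/2})$ and $\bar s=\min\{D,(L_{yy}R^2/L_{xx})^{1/p}\}$, and put*

$$M=c_\nu\omega^2\sqrt{L_{xx}L_{yy}},\qquad \Lambda=\omega^2L_{xy}\bar s^{\,\nu-1}.$$

*Then, for all $x,x'\in Q_x$ and $y\in Q_y$,*

$$\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le M\|x-x'\|^{p/2}+\Lambda\|x-x'\|.$$

*Proof.* Fix $x,u\in Q_x$ and $y,v\in Q_y$. Put $e=(u-x)/D$ and $e'=(v-y)/R$. For $0<s\le D$ and $0<t\le R$, define

$$J(s,t)=\frac{f(x+se,y+te')-f(x,y+te')-f(x+se,y)+f(x,y)}{st},$$

and let $J(s,0)$ be the limit as $t\to0$.

By (2), the quotient $[f(x+se,\cdot)-f(x,\cdot)]/s$ is within $L_{xx}s^\nu$ of $\langle\nabla_xf(x,\cdot),e\rangle$. Condition (5) gives the analogous statement in $y$. Hence, for $s\le s'$ and $t\le t'$,

$$|J(s,t')-J(s',t')|\le\frac{4L_{xx}s'^{\,\nu}}{t'},\qquad |J(s,t)-J(s,t')|\le\frac{4L_{yy}t'}{s}.$$

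Also, (4) gives $|J(s,t)|\le L_{xy}s^{\nu-1}$.

Let $s<\bar s$. Put $s_0=s$ and $s_j=2^{j-l}\bar s$ for $1\le j\le l$, where $l$ is chosen so that $s<s_1\le2s$. Put $t_0=0$ and $t_j=\sqrt{L_{xx}/L_{yy}}\,s_j^{p/2}\le R$. Changing first $t$ and then $s$, we get

$$|J(s_{j-1},t_{j-1})-J(s_j,t_j)|\le12\sqrt{L_{xx}L_{yy}}\;s_j^{p/2-1}.$$

Since $p<2$, these bounds decrease geometrically. Summing them gives

$$s|J(s,0)|\le\beta(s):=c_\nu\sqrt{L_{xx}L_{yy}}\,s^{p/2}+L_{xy}\bar s^{\,\nu-1}s .$$

For $s\ge\bar s$, this inequality follows directly from (4).

Thus $G=\nabla_yf(x+se,y)-\nabla_yf(x,y)$ satisfies $|\langle G,v-y\rangle|\le R\beta(s)$ for every $v\in Q_y$. Taking for $v$ the two ends of the diameter of the inscribed ball parallel to $G$, we obtain $\|G\|\le\omega\beta(s)$.

Finally, let $h=x'-x\ne0$. Choose $u,u'\in Q_x$ with $u-u'=(2D/\omega)h/\|h\|$, and put $\alpha=\|h\|/(\|h\|+2D/\omega)$. Then

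$$x+\alpha(u-x)=x'+\alpha(u'-x').$$

Compare the gradients at $x$ and at $x'$ with the gradient at this common point, using $s=\alpha D\le\omega\|h\|/2$. The total difference is at most $2\omega\beta(\omega\|h\|/2)\le\omega^2\beta(\|h\|)$. ∎

**Remark 1.** The number $\omega$ enters the analysis only through Lemma 1. If (2)–(5) hold on balls containing $Q_x$ and $Q_y$, the lemma can be applied on those balls with $\omega=2$, whatever the shape of the feasible sets.

We will use the following consequence of the weighted AM–GM inequality:

$$a\le b^{p/2}\delta^{1-p/2}\quad\Longrightarrow\quad at^p\le bt^2+\delta\quad\text{for all }t\ge0.\tag{6}$$

Proximal steps in $x$ are computed by the Fast Gradient Method for Hölder gradients [9]. The guarantee with two output points has the form used in gradient sliding [10] and in [11].

**Lemma 2.** *Let $\phi$ be convex on $Q_x$ and satisfy $\phi(z')\le\phi(z)+\langle\nabla\phi(z),z'-z\rangle+H\|z'-z\|^p$. Let $u\in Q_x$, $\eta,\delta>0$, and let the integer $m\ge1$ satisfy*

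$$m^{(1+3\nu)/2}\ge16H\eta^{-p/2}\delta^{p/2-1}.$$

*Using $m$ gradients and $m$ projections, one can compute a pair $(z^+,u^+)=\operatorname{Prox}(\phi,u,\eta,m)$ of points of $Q_x$ such that, for all $z\in Q_x$,*

$$\phi(z^+)-\phi(z)\le\frac\eta2\big(\|z-u\|^2-\|z-u^+\|^2\big)-\frac\eta4\|z^+-u\|^2+\delta.\tag{7}$$

*Proof.* Put $q(z)=\frac\eta4\|z-u\|^2$, $A_j=(j/m)^2$ and $a_j=A_j-A_{j-1}$. Start from $\Psi_0=q$ and $z_0=c_0=u$. For $j=1,\dots,m$, let $\ell_j$ be the linearization of $\phi$ at $(A_{j-1}z_{j-1}+a_jc_{j-1})/A_j$, and set

$$\Psi_j=\Psi_{j-1}+a_j(\ell_j+q),\qquad c_j=\arg\min_{Q_x}\Psi_j,\qquad z_j=\frac{A_{j-1}z_{j-1}+a_jc_j}{A_j}.$$

We have $A_j(a_j/A_j)^p\le(2/m)^p$. The upper bound on $\phi$, convexity of $\ell_j+q$, and $\ell_j\le\phi$ therefore give

$$A_j(\phi+q)(z_j)\le A_{j-1}(\phi+q)(z_{j-1})+a_j(\ell_j+q)(c_j)+H(2/m)^p\|c_j-c_{j-1}\|^p.$$

By (6), the last term is at most $\frac\eta4\|c_j-c_{j-1}\|^2+\delta/m$. Strong convexity of $\Psi_{j-1}$ gives

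$$\Psi_j(c_j)\ge\Psi_{j-1}(c_{j-1})+\tfrac\eta4\|c_j-c_{j-1}\|^2+a_j(\ell_j+q)(c_j).$$

By induction, $(\phi+q)(z_m)\le\Psi_m(c_m)+\delta$. The function $\Psi_m$ is $\eta$-strongly convex and $\Psi_m\le\phi+2q$. Hence (7) holds with $z^+=z_m$ and $u^+=c_m$. ∎

Algorithm 1 describes one stage of the method. Its outer loop is an accelerated proximal scheme in $x$, as in the smooth methods of [4, 6, 11, 12]. Its inner loop makes extragradient steps [13] in $y$ and proximal steps in $x$.

**Algorithm 1.** One stage of the accelerated method.

**Require:** $(x_0,y_0)\in Q_x\times Q_y$ and integers $K\ge2$, $n\ge1$, $m\ge1$.

1. Set $\theta=1/K$, $\tau=n\mu_y/12$, $W_k=(1-\theta)^{-k}$, $\eta_k=n\mu_x/W_k$ and $u^0=x_0$.
2. For $k=1,\dots,3K$, perform steps 3–5.
3. Set $f_k(z,y)=f((1-\theta)x_{k-1}+\theta z,\,y)$, $u_0=u^{k-1}$ and $v_0=y_{k-1}$.
4. For $i=1,\dots,n$, compute
$$\begin{aligned}w_i&=P_{Q_y}\big(v_{i-1}+\tau^{-1}\nabla_yf_k(u_{i-1},v_{i-1})\big),\\ (z_i,u_i)&=\operatorname{Prox}(f_k(\cdot,w_i),u_{i-1},\eta_k,m),\\ v_i&=P_{Q_y}\big(v_{i-1}+\tau^{-1}\nabla_yf_k(z_i,w_i)\big).\end{aligned}$$
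5. Set $x_k=(1-\theta)x_{k-1}+\frac\theta n\sum_iz_i$, $y_k=\frac1n\sum_iw_i$ and $u^k=u_n$.

**Ensure:** $\tilde x=x_{3K}$ and $\tilde y=\sum_{k=1}^{3K}W_ky_k\big/\sum_{k=1}^{3K}W_k$.

A stage uses $3Knm$ gradients in $x$ and $6Kn$ gradients in $y$. Put $\gamma=\Lambda/\sqrt{\mu_x\mu_y}$ and $C_1=(12288\,c_\nu^2\omega^4)^2$.

**Lemma 3.** *Suppose that $\operatorname{gap}(x_0,y_0)\le E$ and*

$$n\ge24\kappa_y,\qquad Kn\ge C_1\gamma,\qquad K^{1+3\nu}n^{3+\nu}\ge C_1(\kappa_x(E)\kappa_y)^2,\qquad m^{1+3\nu}\ge(n/\kappa_y)^2.\tag{8}$$

*Then $\operatorname{gap}(\tilde x,\tilde y)\le E/2$.*

*Proof.* Put $\delta=E/(8K)$ and $W=W_{3K}$. We have $20\le W\le64$, so $\eta_k\ge n\mu_x/64$. The first three conditions in (8) give

$$\tau\ge2L_{yy},\qquad\frac{2\Lambda^2\theta^2}{\tau}\le\frac{\eta_k}8,\qquad\frac{2M^2\theta^p}{\tau}\le\Big(\frac{\eta_k}8\Big)^{p/2}\delta^{1-p/2}.\tag{9}$$

The last two give $(mK)^{1+3\nu}n^{1+\nu}\ge C_1\kappa_x(E)^2$. This implies the hypothesis of Lemma 2 for $f_k(\cdot,w_i)$, with $H=L_{xx}\theta^p$.

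*One inner step.* Let $G'=\nabla_yf_k(u_{i-1},v_{i-1})$, $G=\nabla_yf_k(z_i,w_i)$ and $t=\|z_i-u_{i-1}\|$. For every $y\in Q_y$, the two projections satisfy

$$\langle G,y-v_i\rangle\le\tfrac\tau2\big(\|y-v_{i-1}\|^2-\|y-v_i\|^2-\|v_i-v_{i-1}\|^2\big),$$
$$\langle G',v_i-w_i\rangle\le\tfrac\tau2\big(\|v_i-v_{i-1}\|^2-\|v_i-w_i\|^2-\|w_i-v_{i-1}\|^2\big).$$

Adding these and applying Young's inequality to $\langle G-G',v_i-w_i\rangle$, we get

$$\langle G,y-w_i\rangle\le\tfrac\tau2\big(\|y-v_{i-1}\|^2-\|y-v_i\|^2-\|w_i-v_{i-1}\|^2\big)+\frac{\|G-G'\|^2}{2\tau}.$$

By (5) and Lemma 1,

$$\|G-G'\|\le L_{yy}\|w_i-v_{i-1}\|+M(\theta t)^{p/2}+\Lambda\theta t.$$

Thus (9) and (6) imply

$$\frac{\|G-G'\|^2}{2\tau}\le\frac\tau4\|w_i-v_{i-1}\|^2+\frac{\eta_k}4t^2+\delta .$$

Now use strong concavity of $f_k(z_i,\cdot)$ and add (7). The terms in $t^2$ cancel, and for all feasible $z,y$,

$$\begin{aligned}f_k(z_i,y)-f_k(z,w_i)+\tfrac{\mu_y}2\|y-w_i\|^2\le{}&\tfrac{\eta_k}2\big(\|z-u_{i-1}\|^2-\|z-u_i\|^2\big)\\&+\tfrac\tau2\big(\|y-v_{i-1}\|^2-\|y-v_i\|^2\big)+2\delta.\end{aligned}$$

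*One outer step.* Put $B_k(z)=\frac{\mu_x}2(\|z-u^{k-1}\|^2-\|z-u^k\|^2)$. Averaging over $i$ and using Jensen's inequality gives

$$f(x_k,y)+\tfrac{\mu_y}2\|y-y_k\|^2\le f_k(z,y_k)+\frac{B_k(z)}{W_k}+\tfrac{\mu_y}{24}\|y-y_{k-1}\|^2+2\delta.\tag{10}$$

Write $y_k^*=y^*(x_k)$ and $r_k=\|y_k^*-y_k\|$. Since $\theta\le1/2$, convexity in $x$ and strong concavity in $y$ give

$$f_k(z,y_k)\le(1-\theta)g(x_{k-1})-\tfrac{\mu_y}4\|y_k-y_{k-1}^*\|^2+\theta f(z,y_k).$$

Take $y=y_k^*$ in (10) and use $\|y_k^*-y_{k-1}\|^2\le3(r_k^2+\|y_k-y_{k-1}^*\|^2+r_{k-1}^2)$. For $\Pi_k=g(x_k)+\frac{\mu_y}4r_k^2$, we obtain

$$\Pi_k\le(1-\theta)\Pi_{k-1}+\theta f(z,y_k)+B_k(z)/W_k+2\delta.$$

*Summation.* Multiply by $W_k$ and sum over $k$. Since $\theta W_k=W_k-W_{k-1}$, concavity gives

$$Wg(\tilde x)\le\Pi_0+(W-1)f(z,\tilde y)+\tfrac{\mu_x}2\|z-x_0\|^2+(W-1)E/4.$$

Choose $z=\arg\min_{Q_x} f(\cdot,\tilde y)$. Then $\frac{\mu_x}2\|z-x_0\|^2\le g(x_0)-f(z,\tilde y)$. The bound on the initial gap gives $\frac{\mu_y}2r_0^2\le E$ and $g(x_0)\le g(\tilde x)+E$. Therefore

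$$(W-2)\operatorname{gap}(\tilde x,\tilde y)\le\tfrac52E+\tfrac{W-1}4E.$$

Since $W\ge20$, the claim follows. ∎

To initialize, evaluate both gradients at any feasible point. Let $x_0$ minimize, and $y_0$ maximize, the corresponding linear functions. Convexity, concavity and (2)–(5) give

$$\operatorname{gap}(x_0,y_0)\le E_0:=D(L_{xx}D^\nu+L_{xy}R^\nu)+R(L_{xy}D^\nu+L_{yy}R).$$

Below, "sufficiently small $\varepsilon$" refers to a threshold that depends on the constants of the class, but not otherwise on $f$ or on the dimensions.

**Theorem 1.** *Assume (2)–(5). There is a constant $C=C(\nu,\omega)$ such that restarts of Algorithm 1 find an $\varepsilon$-solution of (1) with either of the following guarantees.*

*(a) For every $\varepsilon\in(0,E_0)$,*

$$N_x+N_y\le C\Big(T_x(\varepsilon)+(\kappa_y+\gamma)\Big\lceil\log_2\frac{E_0}\varepsilon\Big\rceil\Big).$$

*(b) For any chosen $\lambda\in[0,1]$ and all sufficiently small $\varepsilon$, with $T_x,T_y$ evaluated at $\varepsilon$,*

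$$N_y\le C\,T_x^{1-\lambda}T_y^{\lambda},\qquad N_x\le C\,T_x\,(T_x/T_y)^{\frac{\lambda\nu}{1-\nu}}.$$

*Proof.* Run one stage for each $E=2^{-j}E_0>\varepsilon$, $j\ge0$. Given a number $t\ge1$, put $n=\lceil24\kappa_yt^{(1+3\nu)/2}\rceil$ and take the smallest $m$ and $K\ge2$ allowed by (8). By Lemma 3, the final pair is an $\varepsilon$-solution.

Since $\kappa_y\ge1$, we have $m=O(t)$. The identity

$$(\kappa_x\kappa_y)^2=T_x^{1+3\nu}\kappa_y^{2-2\nu}=T_y^{3+\nu}\tag{11}$$

shows that the third condition in (8) holds whenever $Kn\ge C_1T_x(E)t^{\nu-1}$. Consequently,

$$Kn=O\big(T_x(E)\,t^{\nu-1}+\kappa_yt^{(1+3\nu)/2}+\gamma\big).$$

For (a), take $t=1$. Since $T_x(E)$ is proportional to a negative power of $E$, its sum over the stages is $O(T_x(\varepsilon))$.

For (b), define $E_1$ by $T_y(E_1)=\kappa_y+\gamma$. In stages with $E>E_1$, take $t=1$. Their total cost is bounded independently of $\varepsilon$. In the other stages, take

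$$t=\Big(\frac{T_y(E)}{\kappa_y}\Big)^{\frac{2\lambda}{1+3\nu}}=\Big(\frac{T_x(E)}{T_y(E)}\Big)^{\frac\lambda{1-\nu}}\ge1,$$

where the equality follows from (11). Then

$$\kappa_yt^{(1+3\nu)/2}+\gamma\le2T_y(E)\le2T_x(E)t^{\nu-1}.$$

The stage therefore costs $O(T_x(E)t^{\nu-1})$ gradients in $y$ and $O(T_x(E)t^\nu)$ gradients in $x$. These are the expressions in (b), evaluated at $E$. Both are proportional to negative powers of $E$. They sum geometrically and, for small $\varepsilon$, dominate the cost of the early stages. ∎

## 2. Lower Bounds for the Numbers of Partial Gradient Evaluations

A method knows the sets and the constants. It adaptively requests $\nabla_xf$ or $\nabla_yf$ at feasible points, and each answer may include the value of $f$. The method may be randomized, and no linear span condition is imposed. It has *budget* $(N_x,N_y)$ if it never exceeds these numbers of requests.

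Our examples start from a bilinear chain of the kind used in [14]. We hide its coordinates by thresholding and random rotation, following [15, 16].

### 2.1 Hard Functions

Fix $N\ge2$. For $x,y\in\mathbb R^N$, put

$$\xi(x)=(1-x_1,\,x_1-x_2,\,\dots,\,x_{N-1}-x_N),\qquad \Phi_0(x,y)=\langle y,\xi(x)\rangle,$$

$$Z=\{z\in\mathbb R^N:1\ge z_1\ge\dots\ge z_N\ge0\}.$$

The partial gradients of $\Phi_0$ are $(y_{i+1}-y_i)_{i\le N}$, where $y_{N+1}=0$, and $\xi(x)$. They are 2-Lipschitz and have norm at most 1 on $Z\times Z$.

Replacing a tail of a vector of $Z$ by zeros keeps the vector in $Z$. Hence, if a vector vanishes from some index on, so does its projection onto $Z$.

**Definition 1.** For a differentiable function $\Phi$ of $z=(x,y)$, a set $I$ of coordinates *guards* a coordinate $c\in I$ if $\partial_c\Phi(z)=0$ whenever $z_I=0$.

We use two patterns of guards.

- **(A)** For $2\le j\le N$, the set $\{x_i:i\ge j-1\}\cup\{y_i:i\ge j\}$ guards $x_j$ and $y_j$.
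- **(B)** For $1\le j\le N$, the set $\{x_i,y_i:i\ge j\}$ guards $x_j$ and, if $j<N$, also $y_{j+1}$.

Under (A), only gradients in $x$ advance along the chain. Under (B), only gradients in $y$ do.

**Lemma 4.** *Let $\rho\ge\sqrt N$. There are convex-concave functions $\Phi_1$ and $\Phi_2$ on $\mathbb R^N\times\mathbb R^N$, with patterns (A) and (B) respectively, that have the following properties. Here $C_0$ is an absolute constant, $\Gamma=1$ for $\Phi_1$, and $\Gamma=\rho$ for $\Phi_2$.*

*(a) The gradient $\nabla_x\Phi$ is $C_0\rho$-Lipschitz in $x$, and $\nabla_y\Phi$ is $(C_0/\rho)$-Lipschitz in $y$. Each is $C_0$-Lipschitz in the other variable.*

*(b) Everywhere, $\|\nabla_x\Phi\|\le C_0\Gamma$ and $\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y)\|\le C_0\Gamma\sqrt N/\rho$.*

*(c) The function $\Phi+(\|x\|^2-\|y\|^2)/(2N)$ has a stationary point $(x^\circ,y^\circ)\in Z\times Z$ with $x_i^\circ\ge1/4$ for all $i$.*

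*The function $\Phi_0$ also has pattern (B) and property (c).*

*Proof.* For $0<\mu\le1/N$, consider the system

$$w_i=w_{i+1}+x_i/N,\qquad x_{i-1}=x_i+\mu w_i\qquad(1\le i\le N),\tag{12}$$

with $w_{N+1}=0$ and $x_0=1$. Solve it backwards from a positive $x_N$, and rescale to get $x_0=1$. Both sequences are positive and decreasing, and $w_i\le(N-i+1)/N$. Thus $x,w\in Z$, and

$$x_N=1-\mu\sum_iw_i\ge1-\frac{N+1}{2N}\ge\frac14.$$

Taking $\mu=1/N$ and $y=w$ proves (c) for $\Phi_0$. Its pattern follows from the formulas for its gradients.

*The first function.* Put

$$\Phi_1(x,y)=\max_{w\in Z}\Big\{\langle w,\xi(x)\rangle-\frac{\|w-y\|^2}{2\rho}\Big\}.$$

It is convex in $x$. It is concave in $y$ because the maximized expression is jointly concave in $(w,y)$. The maximizer is $w=P_Z(y+\rho\xi(x))$, and

$$\nabla_x\Phi_1=(w_{i+1}-w_i)_{i\le N},\qquad\nabla_y\Phi_1=(w-y)/\rho .$$

These formulas give (a), (b) and (A). For (c), use (12) with $\mu=1/(N+\rho)$ and put $y=N\mu w\in Z$. Then $y+\rho\xi(x)=w$, and both stationarity equations hold.

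*The second function.* Let $\Delta(x)=\operatorname{dist}(x,Z)$, so that $\|\xi(x)\|\le1+2\Delta(x)$. Outside $Z$, the gradient $\nabla\Delta=(x-P_Zx)/\Delta$ has norm 1 and local Lipschitz constant $O(1/\Delta)$.

Define $S$ by $S(0)=0$ and $S'(t)=\min\{t_+,1\}$. Fix smooth $[0,1]$-valued functions $\varphi,\vartheta$ such that

- $\varphi=1$ on $[0,2]$ and $\varphi=0$ on $[3,\infty)$;
- $\vartheta=0$ on $[0,1/2]$ and $\vartheta=1$ on $[1,\infty)$.

Put

$$\pi(y)=\varphi(\|y\|)y,\qquad\ell=\langle\pi(y),\xi(x)\rangle,\qquad F_0=\ell+S(7\Delta-17-\ell).$$

Since $\ell$ is affine in $x$ and $S$ is convex and nondecreasing, $F_0$ is convex in $x$. The bound $|\ell|\le3+6\Delta$ shows that $F_0=\ell$ near $\{\Delta\le1\}$ and that $F_0=7\Delta-35/2$ on $\{\Delta\ge21\}$. On $\{\Delta\le22\}$, the first two derivatives of $\ell$ are bounded by absolute constants. Hence $\nabla F_0$ is bounded and Lipschitz, with absolute constants. Define

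$$F=F_0-c_1\vartheta(\Delta)\|\pi(y)\|^2-c_2(\|y\|-1)_+^2+c_3S(\Delta),$$

and choose large absolute constants $c_1,c_2,c_3$ in this order.

On $\{\|y\|<2\}$, either $\Delta\le1$ and $F_0$ is linear in $y$, or the second term equals $-c_1\|y\|^2$. For large $c_1$, $F$ is therefore concave in $y$ on this ball. On $\{\|y\|>2\}$, the Hessian of $(\|y\|-1)^2$ is at least the identity, so a large $c_2$ makes $F$ locally concave in $y$ there. The function $F$ is $C^1$, and a line meets the sphere in at most two points. Thus $F$ is concave in $y$ everywhere.

The function $\vartheta$ varies only on $[1/2,1]$, where $S'\ge1/2$ and $S''=1$. For large $c_3$, the function $t\mapsto c_3S(t)-c_1\|\pi(y)\|^2\vartheta(t)$ is thus convex and nondecreasing for every $y$. It follows that $F$ is convex in $x$.

The gradient of $S(\Delta)$ is the projection of $x-P_Zx$ onto the unit ball, so it is bounded and 1-Lipschitz. Hence all four terms of $F$ have Lipschitz gradients with absolute constants. Their gradients are also bounded, except for that of the third term, which does not depend on $x$. This proves (a) and (b) for

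$$\Phi_2(x,y)=\rho F(x,y/\rho).$$

The vector $\nabla_x\Phi_2$ is a linear combination of $(y_{i+1}-y_i)_i$ and $x-P_Zx$. The vector $\nabla_y\Phi_2$ is a linear combination of $y$ and $\xi(x)$. This gives (B). Finally, $\|y\|\le\sqrt N\le\rho$ on $Z$, so $\nabla\Phi_2=\nabla\Phi_0$ on $Z\times Z$. This gives (c). ∎

To handle randomized methods, we need the guards to act also when the guarding coordinates are small but nonzero.

**Lemma 5.** *Let $\Phi$ be one of $\Phi_0,\Phi_1,\Phi_2$, and let $I_c$ be the set guarding $c$ in its pattern. For every $\zeta>0$, there are $\sigma\in(0,1/16]$ and a function $\tilde\Phi$ such that:*

*(i) $\|\nabla\tilde\Phi-\nabla\Phi\|\le\zeta$ everywhere, and the four block Lipschitz constants of $\nabla\tilde\Phi$ exceed those of $\nabla\Phi$ by at most $\zeta$;*

*(ii) $\tilde\Phi+\frac\zeta2(\|x\|^2-\|y\|^2)$ is convex-concave;*

*(iii) for each guarded $c$, we have $\partial_c\tilde\Phi(z)=0$ whenever $\|z_{I_c}\|_\infty<\sigma$.*

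*Proof.* Fix $\alpha\in(0,1/16)$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on some interval $[0,r_0]$ with $r_0>0$, equals 1 on $[\alpha,\infty)$, and satisfies

$$|r\chi'(r)|\le\alpha,\qquad|r^2\chi''(r)|\le\alpha.$$

A sufficiently slow smooth step in $\log r$ has these properties. Put $\sigma=r_0/\sqrt{2N}$. Let $r_c(z)$ be the distance from $z_{I_c}$ to the cube $[-\sigma,\sigma]^{I_c}$. Set $\chi_c=\chi(r_c)$ for guarded coordinates and $\chi_c=1$ for the others. Define

$$\Sigma(z)=\operatorname{diag}(\chi_c(z)),\qquad\tilde\Phi(z)=\Phi(\Sigma(z)z).$$

Near a point as in (iii), $\chi_c=0$ and none of the functions $r_{c'}$ depends on $z_c$. This proves (iii).

In the rest of the proof, constants in $O(\cdot)$ may depend on $\Phi$ and $N$, but not on $\alpha$ or $z$. Put $b_c(z)=(\partial_c\Phi)(\Sigma(z)z)$. For guarded $c$, Definition 1 and Lipschitz continuity give

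$$|b_c|+|z_c|=O(\|z_{I_c}\|)=O(r_c+r_0).\tag{13}$$

The gradient $\nabla\chi_c$ vanishes unless $r_0\le r_c\le\alpha$. In that region it has norm at most $\alpha/r_c$ and local Lipschitz constant $O(\alpha/r_c^2)$. Thus $z_c\nabla\chi_c$ and $b_c\nabla\chi_c$ are $O(\alpha)$. In particular, the Jacobian of $z\mapsto\Sigma(z)z$ is $\Sigma(z)+O(\alpha)$, and each $b_c$ is $O(1)$-Lipschitz. We have

$$\nabla\tilde\Phi(z)=\Sigma(z)\nabla\Phi(\Sigma(z)z)+\sum_cb_cz_c\nabla\chi_c.$$

By (13) and the product rule, the sum is $O(\alpha)$ in norm and is $O(\alpha)$-Lipschitz. If $\chi_c\ne1$, then $b_c$ and $z_c$ are $O(\alpha)$. Hence $\nabla\tilde\Phi=\nabla\Phi+O(\alpha)$.

Now fix $z$ and freeze $\Sigma=\Sigma(z)$. The same estimates give, for sufficiently small $h$,

$$\nabla\tilde\Phi(z+h)-\nabla\tilde\Phi(z)=\Sigma\big[\nabla\Phi(\Sigma z+\Sigma h)-\nabla\Phi(\Sigma z)\big]+O(\alpha\|h\|).$$

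The main term is a gradient increment of $\Phi(\Sigma\,\cdot)$. That function is convex-concave, and its block Lipschitz constants are no larger than those of $\Phi$. Integrating along segments in $x$ or in $y$, and taking $\alpha$ small, proves (i) and (ii). ∎

For matrices $U,V$ with $N$ orthonormal columns, put

$$\varepsilon'=2^{12}\varepsilon,\qquad a^2=\frac{\varepsilon'}{2N\mu_x},\qquad b^2=\frac{\varepsilon'}{2N\mu_y},$$

$$f(x,y)=\varepsilon'\,\tilde\Phi(U^\top x/a,\,V^\top y/b)+\mu_x\|x\|^2-\mu_y\|y\|^2.\tag{14}$$

We call the entries of $(U^\top x/a,V^\top y/b)$ the *chain coordinates* of $(x,y)$.

**Lemma 6.** *Let $\zeta\le1/(16N)$, and let $Q_x\times Q_y$ contain $(aUx^\circ,bVy^\circ)$. Then (14) is $(\mu_x,\mu_y)$-strongly convex-concave. If $|(U^\top\tilde x/a)_i|<\sigma$ for all $i>N/2$, then $(\tilde x,\tilde y)$ is not an $\varepsilon$-solution.*

*Proof.* In the variables $(x/a,y/b)$, the function $f/\varepsilon'$ is $\frac1{2N}$-strongly convex-concave by Lemma 5(ii). This proves the first claim.

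Its gradient at $(Ux^\circ,Vy^\circ)$ has norm at most $\zeta$. By strong monotonicity, its saddle point on the feasible set is within $2N\zeta\le1/8$ of this point. Thus the saddle point $(x^*,y^*)$ of $f$ satisfies $(U^\top x^*/a)_i\ge1/8$ for all $i$. Therefore

$$\operatorname{gap}(\tilde x,\tilde y)\ge\frac{\mu_x}2\|\tilde x-x^*\|^2\ge\frac{\mu_xa^2}2\cdot\frac N2\cdot\frac1{256}=2\varepsilon.\qquad∎$$

### 2.2 Lower Bounds on Balls

On sets of diameters exactly $D$ and $R$, the class is empty unless $L_{xx}\ge\mu_xD^{1-\nu}$ and $L_{yy}\ge\mu_y$. We fix positive constants satisfying these inequalities with some slack:

$$L_{xx}\ge4\mu_xD^{1-\nu},\qquad L_{yy}\ge4\mu_y.\tag{15}$$

**Theorem 2.** *Assume (15). If $\nu=0$, assume also $L_{xy}\ge L_{xx}$. There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $N_x,N_y$ be integers with*

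$$N_x\le cT_x(\varepsilon)\qquad\text{or}\qquad N_y\le cT_y(\varepsilon).$$

*Let $Q_x,Q_y\subset\mathbb R^d$ be balls of diameters $D,R$, with $d$ sufficiently large. Then every method with budget $(N_x,N_y)$ fails to find an $\varepsilon$-solution, with probability at least $1/2$, on some problem (1) satisfying (2)–(5).*

*Proof.* Center the balls at the origin. In the first case, use $\Phi_1$ with $N=\lfloor4cT_x\rfloor$, and call the requests for $\nabla_xf$ *counted*. In the second case, use $\Phi_2$ with $N=\lfloor4cT_y\rfloor$, and count the requests for $\nabla_yf$. For small $\varepsilon$, at most $N/2$ requests are counted.

*Membership in the class.* Put $C_2=2(C_0+2)$ and $\rho=4C_2N/\kappa_y$. For small $\varepsilon$ we have $\rho\ge\sqrt N$. Take $\zeta\le\min\{1/\rho,1/(16N)\}$ and define $f$ by (14). The point $(aUx^\circ,bVy^\circ)$ has norm $O(\sqrt\varepsilon)$, so Lemma 6 applies.

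By (15), the quadratic terms use at most half of the constants in (2) and (5). The first term of (14) contributes at most $\varepsilon'C_2/(b^2\rho)=L_{yy}/2$ to (5).

A map with oscillation at most $A$ and Lipschitz constant $L$ is $\nu$-Hölder with constant $A^{1-\nu}L^\nu$. By Lemmas 4 and 5, the first term of (14) therefore contributes to (2) at most

$$H=C_2\varepsilon'a^{-p}\Gamma^{1-\nu}\rho^\nu=O(1)\,L_{xx}\frac{N^{p/2}\Gamma^{1-\nu}\rho^\nu}{\kappa_x(\varepsilon)}.$$

Up to absolute factors, this equals $L_{xx}(N/T_x)^{(1+3\nu)/2}$ for $\Phi_1$ and $L_{xx}(N/T_y)^{(3+\nu)/2}$ for $\Phi_2$. A small absolute $c$ gives $H\le L_{xx}/2$.

In the same way, the constants in (3) and (4) are at most

$$H\Big(\frac a{b\rho}\Big)^\nu\qquad\text{and}\qquad H\,\frac ab\Big(\frac{\sqrt N}\rho\Big)^{1-\nu}\rho^{-\nu}.$$

The ratio $a/b$ is fixed and $\rho$ is proportional to $N$. Both expressions therefore tend to zero with $\varepsilon$, except for the first when $\nu=0$. In that case it is at most $L_{xx}\le L_{xy}$. Thus (2)–(5) hold.

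*Information available to the method.* Draw $U,V$ independently and uniformly. By averaging over the random seed, it suffices to consider a deterministic method. Regard its output as one more query, so there are at most $T=N_x+N_y+1$ queries.

After $k$ counted requests, call the following chain coordinates *open*:

- $x_1,\dots,x_k$ and $y_1,\dots,y_{k+1}$ for $\Phi_1$;
- $x_1,\dots,x_k$ and $y_1,\dots,y_k$ for $\Phi_2$.

The other coordinates, and the corresponding columns of $U,V$, are *closed*. Suppose all closed coordinates of a query have absolute value less than $\sigma$. By Lemma 5(iii), the requested partial gradient of $\tilde\Phi$ is then supported on the coordinates that are open after this request.

Consider an auxiliary oracle that always deletes from $\nabla\tilde\Phi$ the components that remain closed after the request. Fix one column $u$ of $U$ or $V$, and condition on all the other columns. Then $u$ is uniform on the unit sphere of a subspace of dimension $d-N+1$. While $u$ is closed, the auxiliary answers depend on it only through its inner products with the corresponding blocks of the queries.

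Project these blocks onto that subspace and apply Gram–Schmidt, obtaining $q_1,q_2,\dots$. Each $q_s$ is determined by the earlier products $\langle u,q_j\rangle$. Given those products, the remaining component of $u$ is rotation invariant in dimension at least $d-N-T$. Hence

$$\mathbb E\sum_s\langle u,q_s\rangle^2\le\frac T{d-N-T}.$$

Put $r=\max\{D/a,R/b\}$. By Markov's inequality and a union bound over the columns, the probability that some query has a closed coordinate of absolute value at least $\sigma$ is at most

$$\frac{2NTr^2}{\sigma^2(d-N-T)}.$$

This is at most $1/2$ for large $d$. Outside this event, the auxiliary run coincides with the true run. All coordinates $x_i$ with $i>N/2$ are closed at the end, so the output fails by Lemma 6. ∎

### 2.3 Lower Bound for Sets of Arbitrary Shape

Let $\mu_{\max}$ and $\mu_{\min}$ be the larger and the smaller of $\mu_x,\mu_y$.

**Theorem 3.** *Assume (15). There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon$, some polytopes $Q_x,Q_y$ of diameters at most $D,R$ have the following property. Every method with*

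$$N_x+N_y\le cT_*,\qquad T_*=\Big(\frac{L_{xy}^2}{\mu_{\max}\,\mu_{\min}^\nu\,\varepsilon^{1-\nu}}\Big)^{\frac1{1+\nu}},$$

*fails with probability at least $1/2$ on some problem (1) satisfying (2)–(5).*

*Proof.* Put $N=\lfloor4cT_*\rfloor$ and apply Lemma 5 to $\Phi_0$ with a small $\zeta\le1/(16N)$. Take a rooted tree of depth $N$ in which each internal vertex has $B\ge4N/\sigma$ children. Assign one coordinate to each vertex other than the root. Let $Q$ be the convex hull of the indicator vectors of all paths starting at the root, including the empty path. The sets $Q_x=aQ$ and $Q_y=bQ$ have diameters $O(\sqrt\varepsilon)$.

Choose a path from the root to a leaf uniformly at random. Let the columns of $U=V$ be the coordinate vectors of its vertices, in order. Then $U^\top Q=Z$ and $UZ\subset Q$. Define $f$ by (14), so that Lemma 6 applies.

Since $\Phi_0$ is affine in each variable, (2) and (5) hold for small $\zeta$. On $Z\times Z$, each partial gradient of $\tilde\Phi_0$ is bounded by 2 and is 3-Lipschitz in the other variable. Thus (3) and (4) hold provided that

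$$4\varepsilon'\max\{a^{-1}b^{-\nu},\,a^{-\nu}b^{-1}\}\le L_{xy}.$$

The left side is $O(1)L_{xy}(N/T_*)^{p/2}$, so a small absolute $c$ suffices.

Fix the random seed and regard the output as a last query. Call the $k$-th query *good* if its chain coordinates $x_k,y_k$ are less than $\sigma$. All its later chain coordinates are then less than $\sigma$, because $U^\top Q=Z$. By Lemma 5(iii), on the region where $|x_i|,|y_i|<\sigma$ for all $i\ge k$, the function $\tilde\Phi_0$ depends only on the first $k$ pairs of coordinates. The answer to a good $k$-th query is therefore determined by the query and the first $k$ vertices of the path.

By induction, the first $k-1$ vertices determine whether the first $k-1$ queries are good and, if they are, determine the $k$-th query. The $k$-th vertex is uniform among $B$ children. The coordinates of any point of $Q$ at these children are nonnegative and sum to at most 1. Hence the $k$-th query is the first bad one with probability at most $2/(B\sigma)$.

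With probability at least $1/2$, all queries are good. Since $N_x+N_y\le N/2$, the output then fails by Lemma 6. ∎

## 3. Comparison of the Obtained Estimates with Known Results

The table lists the exponents of $1/\varepsilon$. Logarithmic factors in the earlier estimates are omitted, and the estimate of [3] concerns the squared distance to the solution.

| Estimate | $\nabla_xf$ | $\nabla_yf$ |
|---|---|---|
| [3], and [1] after correction | $\frac{1-\nu}{1+\nu}$ | $\frac{1-\nu}{1+\nu}$ |
| Theorem 1, $\lambda=0$ | $\frac{1-\nu}{1+3\nu}$ | $\frac{1-\nu}{1+3\nu}$ |
| Theorem 1, $\lambda=1$ | $\frac{3(1-\nu^2)}{(1+3\nu)(3+\nu)}$ | $\frac{1-\nu}{3+\nu}$ |
| Lower bound, Theorem 2 | $\frac{1-\nu}{1+3\nu}$ | $\frac{1-\nu}{3+\nu}$ |

For $0<\nu<1$, every choice of $\lambda$ improves both earlier exponents. For example, at $\nu=1/2$ the total cost falls from $\varepsilon^{-1/3}$ to $\varepsilon^{-1/5}$, and the number of gradients in $y$ can be reduced to $\varepsilon^{-1/7}$. At $\nu=0$, that number falls from $\varepsilon^{-1}$ to $\varepsilon^{-1/3}$ while $N_x$ stays optimal.

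**Remark 2.** Theorem 1 of [1] states the exponent $(1-\nu)/2$. Its proof uses a model of $g$ with error $\delta_0$ and constant $L\asymp\delta_0^{-(1-\nu)}$. The constant is evaluated at $\delta_0=\varepsilon$, but the proof then requires $\delta_0\lesssim\varepsilon\sqrt{\mu_x/L}$. Solving the two relations together gives $\sqrt L\asymp\varepsilon^{-(1-\nu)/(1+\nu)}$, which is the entry in the table.

No other proof can recover the stated estimate. As a bound uniform over the sets, it contradicts Theorem 3 for every $\nu<1$. For $\nu<1/3$, it contradicts Theorem 2 even on balls. For $\nu>1/3$, our exponent for the total cost on fixed sets is smaller than the one stated in [1].

**Remark 3.** For bilinear coupling with separate oracles, [7] gives $O(\kappa_x^{2/(1+3\nu)})$ evaluations of the Hölder term and only logarithmically many evaluations of the smooth terms. Theorem 2 shows that this does not extend to (2)–(5). The extra factor $\kappa_y^{2\nu/(1+3\nu)}$ in $N_x$ is necessary, and $N_y$ grows as a power of $1/\varepsilon$. When $\nu>0$, this holds for every fixed $L_{xy}>0$, however small.

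## 4. Conclusions

For the class (2)–(5) on balls, under the conditions of Theorem 2 and for small $\varepsilon$, the optimal dimension-free orders are

$$\Theta\Big((\kappa_x\kappa_y^\nu)^{\frac2{1+3\nu}}\Big)\ \text{ for }N_x\text{ and for }N_x+N_y,\qquad\Theta\Big((\kappa_x\kappa_y)^{\frac2{3+\nu}}\Big)\ \text{ for }N_y.$$

The upper bounds hold on all convex compact sets, with a factor depending on their shape. Theorem 3 shows that some such factor is necessary.

For $\nu=0$, a single run attains both optimal counts. For $0<\nu<1$, we attain them with different values of $\lambda$, and we do not know whether one method can attain them simultaneously. Our method also needs to know $\nu$ and the constants of the class.
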